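# LINEAR PROGRAMS NEAR THE CUBE WITH EXPONENTIALLY SMALL EXACT PERTURBATION THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct polytopes in $R^n$, arbitrarily close to the cube and with at most $m$ facets for any $m\ge72n$, on which the Mangasarian–Meyer growth constant is at most $(54n/m)^{\lfloor n/2\rfloor}$ for every cost vector whose components have moduli between 1 and 2. Only the constant 54 can be improved. One polytope of this kind, with $O(n)$ facets, gives an exponentially small exactness threshold for most such costs under each strongly convex perturbation with Lipschitz gradient and condition number below a bound fixed in advance. With $O(n^3\log n)$ facets the same holds for Gaussian costs.

Key words: Linear Programming, Exact Regularization, Sharp Minima, Random Costs, Shadows of Polytopes.

AMS Subject Classifications: 90C05, 90C31, 52B12

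---

Let $S$ be a polytope in $R^n$ with nonempty interior, where $n\ge2$, and let $p\neq0$. We compare the linear program

$$\text{Minimize } px\quad\text{subject to } x\in S \tag{1}$$

with the perturbed problem

$$\text{Minimize } px+\varepsilon f(x)\quad\text{subject to } x\in S. \tag{2}$$

Unsubscripted norms are $\infty$-norms, $e$ is the vector of ones, and $k=\lfloor n/2\rfloor$. Let $\mu(x)$ be a solution of (1) nearest to $x$. Mangasarian and Meyer [12, Lemma 1] proved that some $\alpha>0$ satisfies

$$p(x-\mu(x))\ge\alpha\|x-\mu(x)\|\qquad\text{for all }x\in S.$$

We call the largest such number the *growth constant* $\alpha(p)$. The *threshold* $\bar\varepsilon(p,f)$ is the supremum of the $\varepsilon\ge0$ for which some solution of (1) is a local solution of (2).

The argument of [12] connects the two numbers. Let $f$ have Lipschitz constant $K$ on $S$, and let $\bar x$ minimize $f$ over the solutions of (1). For $0\le\varepsilon\le\alpha(p)/K$ and $x\in S$,

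$$px+\varepsilon f(x)\ge p\mu(x)+\varepsilon f(\mu(x))\ge p\bar x+\varepsilon f(\bar x).$$

Thus $\bar x$ solves (2) globally, and

$$\bar\varepsilon(p,f)\ge\alpha(p)/K. \tag{3}$$

The threshold for a given cost is characterized in [7,9], and a normalized growth constant enters the complexity bounds for first-order methods in [17]. Both can be arbitrarily small when two vertices are nearly tied. One may hope that such ties are accidents, which a random change of $p$ removes.

There is evidence for this hope. On 0–1 polytopes it is supported by the isolation lemma [14,2] and by Friedlander's smoothed bounds on stability radii [5]. Friedlander, Kubal, Plan and Scott [6, Corollary 2.2] treat standard Gaussian costs and convex $f$. They show that exactness fails with probability at most $\varepsilon B\sqrt n+\varepsilon^2B^2/2$, provided that at each vertex $f$ has a subgradient of Euclidean norm at most $B$ in the normal cone. For the cube and $f=\frac12\|x\|_2^2$ this gives a threshold of order $1/n$. Their bounds for general polytopes depend on the geometry of the normal cones.

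We show that no inverse polynomial bound holds in general, even for polytopes that have few facets and are arbitrarily close to the cube. Write

$$Q=[-1,1]^n,\qquad D_\kappa=\{p\mid 1\le|p_l|\le\kappa,\ l=1,\dots,n\}.$$

On $Q$ we have $\alpha(p)\ge1$ throughout $D_\kappa$. Theorem 1 shows that $O(n)$ arbitrarily shallow cuts make $\alpha(p)$ exponentially small throughout $D_2$. Theorem 2 is a converse valid for all polytopes. Theorem 3 adapts the polytope to a given convex or continuously differentiable $f$. Theorem 4 fixes the polytope first and allows any smooth strongly convex $f$ of bounded condition number. The corollaries give the sharp dependence on the number of facets, and treat Gaussian costs and random planar projections.

The construction descends from the deformed products of Klee and Minty [11] and of Amenta and Ziegler [1]. The latter attain order $m^k$ vertices in one specially chosen projection. Related exponential examples appear in [4,8]. One can also make $\alpha(p)$ small for most $p$ by flattening the lifted polygons of Ben-Tal and Nemirovski [3], but this sacrifices roundness. Here the dual multipliers iterate an expanding sawtooth map, a device familiar from [16], and the expansion survives changes of order one in every cost coefficient. We know of no earlier example with this robustness that is well rounded and has polynomially many facets.

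Fix integers $\kappa,\lambda\ge2$ and a number $0<\delta<1$. Put

$$M=2\kappa\lambda,\qquad N=\kappa M+1,\qquad \delta_i=\delta N^{-2}(2N\lambda)^{1-i}\quad(1\le i\le k).$$

For $x\in Q$ let $y_i=1-|x_{2i-1}|$ and $z_i=1-|x_{2i}|$ for $1\le i\le k$, and let $z_{k+1}=0$. Let $\chi_j$ be 1 for odd $j$ and 0 for even $j$. Define $S(\kappa,\lambda,\delta)$ as the set of $x\in Q$ such that

$$My_i+jz_i+\lambda\chi_jz_{i+1}\ \ge\ j(2N-j)\delta_i\qquad(1\le i\le k,\ 0\le j\le N). \tag{4}$$

For $j=0$ this repeats a constraint of $Q$. Each of the other conditions amounts to at most eight linear inequalities in $x$. The set is invariant under sign changes of the coordinates, so in the proofs we may assume $p>0$.

A *word* is a sequence $J=(j_1,\dots,j_k)$ with $j_i\in\{0,\dots,N-1\}$. Let $r_i$ be the even member of $\{j_i,j_i+1\}$, and write the odd member as $r_i+\sigma_i$ with $\sigma_i=\pm1$. The word determines linear forms in $q\in R^n$:

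$$w_i(q)=q_{2i-1}/M,\qquad v_0(q)=0,\qquad v_i(q)=\sigma_i\bigl(q_{2i}-\lambda v_{i-1}(q)-r_iw_i(q)\bigr). \tag{5}$$

All our upper bounds rest on the following lemma, which is proved in the Appendix.

**Lemma 1.** Let $S=S(\kappa,\lambda,\delta)$. To each word $J$ there corresponds a vertex $x^J$ of $S$ such that the following hold.

(a) The point $x^J$ minimizes $qx$ on $S$ if and only if $0\le v_i(q)\le w_i(q)$ for all $i$ and, when $n$ is odd, $q_n\ge0$. It is the only minimizer if all these inequalities are strict.

(b) Let $q>0$ and $\max_lq_l<(N/M)\min_lq_l$. The successive choices

$$j_i=\lfloor\tau_i\rfloor,\qquad \tau_i=\bigl(q_{2i}-\lambda v_{i-1}(q)\bigr)/w_i(q) \tag{6}$$

produce a word for which the inequalities in (a) hold. They are strict if no $\tau_i$ is an integer.

(c) Let $p\in D_\kappa$ be positive. Every solution of (1) is within distance $\delta$ of $-e$. If some point minimizes both $px$ and $qx$ on $S$, then some $x^J$ does.

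We record two consequences. Suppose that $p\in D_\kappa$ is positive, that $\varepsilon>0$, and that $x^J$ minimizes both $px$ and $(p+\varepsilon g)x$. Since $0\le v_k(p)\le w_k(p)\le1/(2\lambda)$, part (a) gives

$$-\frac1{2\lambda\varepsilon}\ \le\ v_k(g)\ \le\ w_k(g)+\frac1{2\lambda\varepsilon}. \tag{7}$$

Also, solving the recursion (5) gives

$$v_k(g)=\sum_{i=1}^k\pm\lambda^{k-i}\bigl(g_{2i}-r_iw_i(g)\bigr),\qquad |g_{2i}-r_iw_i(g)|\le2\kappa\|g\|. \tag{8}$$

The signs depend only on $\sigma_1,\dots,\sigma_k$, and the estimate uses $1+N/M\le2\kappa$.

**Theorem 1.** The polytope $S=S(\kappa,\lambda,\delta)$ satisfies $(1-\delta)Q\subset S\subset Q$. It is defined by at most $(8\kappa^2\lambda+6)n$ linear inequalities. Each involves at most three variables, whose coefficients are integers of modulus at most $N$. For the perturbation $f(x)=x_2$ and every $p\in D_\kappa$,

$$\alpha(p)\le\bar\varepsilon(p,f)\le\tfrac12\lambda^{-k}.$$

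**Proof.** The right side of (4) is at most $N^2\delta_i\le\delta$, while $y_i\ge\delta$ on $(1-\delta)Q$. This gives the inclusion. The number of inequalities is at most $2n+8kN\le(8\kappa^2\lambda+6)n$, and their coefficients can be read from (4).

After sign changes we have $p>0$ and $f(x)=gx=\pm x_2$. Suppose that a solution of (1) is a local solution of (2) for some $\varepsilon>0$. It is then a global solution, so Lemma 1(c) supplies a word satisfying (7). Here $w_k(g)=0$, and $|v_k(g)|=\lambda^{k-1}$ by (8). Hence $\varepsilon\le\frac12\lambda^{-k}$. The bound on $\alpha(p)$ follows from (3) with $K=1$. $\square$

The right sides of (4) contain very small numbers. These can be dispensed with if we ask only that the polytope be well rounded.

**Example 1.** Consider the polytope of all $(y,z,t)\in[0,1]^{3k}$ satisfying

$$8y_i+jz_i+2\chi_jz_{i+1}\ge j(34-j)t_i\qquad(1\le i\le k,\ 1\le j\le17),$$

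$$1156\,t_1\ge1,\qquad 68\,t_{i+1}\ge t_i\qquad(1\le i<k),$$

where $z_{k+1}=0$. All data are integers of modulus at most 1156. The polytope contains $[\frac12,1]^{2k}\times[\frac1{200},\frac1{100}]^k$.

For a positive cost, every solution has $t_i=\delta_i$, where $\delta_i$ is computed with $\kappa=\lambda=2$ and $\delta=\frac14$. The remaining problem is a translate of (1) on the part of $S(2,2,\frac14)$ where $x\le0$. By symmetry this part contains all minimizers of positive costs. Applying Theorem 1 and (3) to $f=z_1$, we obtain $\alpha(p)\le2^{-k-1}$ for every $p\in[1,2]^{3k}$.

The next result shows that the exponent $k$ cannot be raised. Its proof combines the one-coordinate-at-a-time argument of [14] with McMullen's upper bound theorem.

**Theorem 2.** Let $S$ have at most $m$ facets, and let $0<\rho<1$. Let the components of $p$ be independent, with densities bounded by $\phi$. Then with probability at least $1-\rho$,

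$$\alpha(p)\ge\frac{\rho}{4n\phi}\Bigl(\frac k{3m}\Bigr)^k.$$

**Proof.** By [13], the number $V$ of vertices of $S$ satisfies

$$V\le\binom{m-\lceil n/2\rceil}{k}+\binom{m-k-1}{\lceil n/2\rceil-1}\le2\binom mk\le2\Bigl(\frac{3m}k\Bigr)^k.$$

Put $t=\rho/(2n\phi V)$. As a function of $p_l$ alone, the optimal value of (1) is concave and piecewise linear with fewer than $V$ breakpoints. The probability that $p_l$ lies within $t$ of one of them is at most $2t\phi V$. So with probability at least $1-\rho$ this happens for no $l$.

Suppose that it happens for no $l$, and let $\bar x$ solve (1). When $p_l$ varies by at most $t$, the optimal value is affine in $p_l$. The cost of $\bar x$ is an affine majorant that agrees with it at the center of this interval, and hence throughout. Thus $\bar x$ remains optimal when $p_l$ is replaced by $p_l\pm t$. It follows that $p(x-\bar x)\ge t|x_l-\bar x_l|$ for all $x\in S$ and all $l$. Therefore $\alpha(p)\ge t$. $\square$

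By (3), Theorem 2 bounds the threshold of every Lipschitz perturbation from below. A small growth constant, however, does not force a particular nonlinear $f$ to have a small threshold. We turn to this question next.

We shall use the usual necessary condition. Let $\bar x$ be a local solution of (2), where $f$ is differentiable at $\bar x$ or finite and convex on $R^n$. Then $\bar x$ minimizes $(p+\varepsilon g)x$ on $S$, where $g$ is the gradient, or a suitable subgradient, of $f$ at $\bar x$. For the convex case see [15, Theorem 27.4].

**Theorem 3.** Let $f:R^n\to R$ be convex or continuously differentiable, and let $\nabla f(c)$ exist and be nonzero at a point $c$. Let $\lambda\ge34$, and let $\delta$ be sufficiently small. Then there are an orthant and a copy $S$ of $S(2,\lambda,\delta)$, obtained by permuting coordinates and translating, such that

$$\bar\varepsilon(p,f)\le\frac{2\lambda^{-k}}{\|\nabla f(c)\|}$$

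for every $p\in D_2$ in that orthant.

**Proof.** Write $g^0=\nabla f(c)$. After a permutation, sign changes and a translation we may assume that $c=-e$, $g^0_2=\|g^0\|$ and $g^0_1\le0$. Take $S=S(2,\lambda,\delta)$ and the positive orthant.

Choose $\delta$ so small that every gradient or subgradient $g$ at a point within $\delta$ of $c$ satisfies $\|g-g^0\|\le\|g^0\|/8$. For convex $f$ this is possible by upper semicontinuity of the subdifferential [15, Corollary 24.5.1]. For each such $g$ and each positive $p\in D_2$,

$$\Delta:=g_2-g_1p_2/p_1\ \ge\ \tfrac58\|g^0\|\ \ge\ \tfrac12\|g\|.$$

Suppose that a solution of (1) is a local solution of (2) with $\varepsilon>0$. By Lemma 1(c), some $x^J$ minimizes both $px$ and $(p+\varepsilon g)x$ for such a $g$. The inequalities $0\le v_1(p)\le w_1(p)$ give $|r_1/M-p_2/p_1|\le1/M$. Hence

$$|g_2-r_1w_1(g)|\ge\Delta-\|g\|/M.$$

The terms of (8) with $i\ge2$ have total modulus at most $8\lambda^{k-2}\|g\|$, and $|w_k(g)|\le\|g\|/M$. Since $M=4\lambda$, we obtain from (7)

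$$\frac1{2\lambda\varepsilon}\ge|v_k(g)|-|w_k(g)|\ge\lambda^{k-1}\Bigl(\Delta-\frac{17\|g\|}{2\lambda}\Bigr)\ge\frac{\lambda^{k-1}\Delta}2.$$

Thus $\varepsilon\le\lambda^{-k}/\Delta\le2\lambda^{-k}/\|g^0\|$. $\square$

Every nonconstant $f$ of either kind has such a point $c$. In practice, though, $S$ is known first, and one might design $f$ to suit it. We show that this does not help among differentiable functions satisfying

$$(\nabla f(x)-\nabla f(x'))(x-x')\ge\gamma\|x-x'\|_2^2,\qquad\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\| \tag{9}$$

for $x,x'\in Q$, where $\gamma>0$ and $L/\gamma$ is below a prescribed bound. That bound may be as large as we please, since $\delta$ affects neither the number of constraints nor their matrix.

Call a random vector $p$ *admissible* if its components are independent and symmetric, and each $|p_l|$ has a density $\psi$ which vanishes outside $[1,\kappa]$ and is nonincreasing and at most 1 on $[1,\kappa]$. The uniform distribution on $D_\kappa$ is admissible.

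**Theorem 4.** Let $S=S(\kappa,\lambda,\delta)$, let $p$ be admissible, and let $s\in\{1,\dots,k\}$. For each $f$ satisfying (9) with $L/\gamma\le1/(20\kappa^2\lambda^s\delta)$,

$$\bar\varepsilon(p,f)\le\frac{2\kappa\lambda^{s-k}}\gamma$$

with probability at least $1-2^{-s}-3/\lambda$.

**Proof.** We first use the randomness of the signs. Call a vertex $c$ of $Q$ *exceptional* if $|\partial f(c)/\partial x_l|<\gamma$ for all $l\in\{1,3,\dots,2s-1\}$. Suppose that two exceptional vertices $c,c'$ agree outside these coordinates and differ in $d\ge1$ of them. Then

$$(\nabla f(c)-\nabla f(c'))(c-c')<4\gamma d=\gamma\|c-c'\|_2^2,$$

contrary to (9). Hence the vertex $-\operatorname{sign}p$ is exceptional with probability at most $2^{-s}$.

Condition on signs for which it is not exceptional, and reflect coordinates so that $p>0$. Put $g=\nabla f(-e)$. Choose an index $i\in\{1,\dots,k\}$ maximizing $\lambda^{k-i}|w_i(g)|$, and call the maximum $H$. Then

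$$|w_k(g)|\le H,\qquad H\ge\frac{\gamma\lambda^{k-s}}M=\frac{\gamma\lambda^{k-s-1}}{2\kappa}. \tag{10}$$

The quantities $g$, $i$ and $H$ do not depend on the moduli of the components of $p$.

Almost surely no $\tau_l$ in (6), computed for $q=p$, is an integer. The resulting $x^J$ is then the only solution of (1). Write $\nabla f(x^J)=g+h$, so that $\|h\|\le L\delta$. By (8) and (10),

$$|v_k(h)|+|w_k(h)|\le5\kappa\lambda^{k-1}L\delta\le H/2.$$

Suppose that $x^J$ is a local solution of (2) for some $\varepsilon>2\kappa\lambda^{s-k}/\gamma$. Then $1/(2\lambda\varepsilon)<H/2$, and (7) applied to $g+h$ yields

$$-H<v_k(g)<2H. \tag{11}$$

It remains to show that (11) has probability at most $3/\lambda$.

Fix all letters of $J$ except $j_i$. For each sign $\sigma_i$, formula (8) shows that $v_k(g)$ runs through an arithmetic progression of step $2H$ as $r_i$ runs through the even integers. So at most four values of $j_i$ satisfy (11).

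Now condition on all components of $p$ except $p_{2i}$ and, if $i<k$, $p_{2i+2}$. The letters before $j_i$ are then fixed. By (6), each value of $j_i$ confines $p_{2i}$ to an interval of length $w_i(p)\le1/(2\lambda)$. Any four values therefore have total probability at most $2/\lambda$. This settles the case $i=k$.

For $i<k$, replace the variable $p_{2i+2}$ by $u=p_{2i+2}-\lambda v_i(p)$. By (5) and (6), the letters after $j_i$ depend only on $u$. The quantities $j_i$ and $v_i(p)$ depend only on $p_{2i}$. Since $0\le\lambda v_i(p)\le\frac12$, the joint density of $(p_{2i},u)$ satisfies

$$\psi(p_{2i})\,\psi(u+\lambda v_i(p))\le\psi(p_{2i})\,\psi^*(u),$$

where $\psi^*=1$ on $[\frac12,1)$ and $\psi^*=\psi$ elsewhere. For each $u$, at most four values of $j_i$ satisfy (11). Integrating first over $p_{2i}$, we find that (11) has probability at most $(2/\lambda)\int\psi^*=3/\lambda$. $\square$

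**Example 2.** Some costs must be excepted in Theorem 4. Let $f=\frac12\|x\|_2^2$, let $\bar x$ be a point of $S$ of largest Euclidean norm, and let $p=-\frac32\bar x$. If $\delta$ is small then $p\in D_2$. The point $\bar x$ minimizes $(p+\varepsilon\bar x)x$ on $S$ for $0\le\varepsilon\le\frac32$, so $\bar\varepsilon(p,f)\ge\frac32$.

Theorems 1 and 2 together determine the worst case up to the constant in the base. In fixed dimension they determine it up to a constant factor.

**Corollary 1.** Let $m\ge72n$ and $0<\delta<1$. On every $n$-dimensional polytope with at most $m$ facets, at least half of the costs in $D_2$, by volume, satisfy

$$\alpha(p)\ge\Bigl(\frac n{108m}\Bigr)^{\lfloor n/2\rfloor}.$$

On some such polytope lying between $(1-\delta)Q$ and $Q$, all costs in $D_2$ satisfy

$$\alpha(p)\le\Bigl(\frac{54n}m\Bigr)^{\lfloor n/2\rfloor}.$$

**Proof.** For the first claim use Theorem 2 with $\rho=\phi=\frac12$, noting that $k\ge n/3$ and $4n\le12^k$. For the second use Theorem 1 with $\kappa=2$ and $\lambda=\lfloor m/(36n)\rfloor\ge m/(54n)$. The number of inequalities is at most $(32\lambda+6)n\le m$. $\square$

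We next consider the Gaussian model of [6].

**Corollary 2.** Let $p$ be standard Gaussian, and let $\rho,\delta\in(0,1)$ and $\Gamma\ge1$.

(a) For $n\ge n_0(\rho)$ there is a polytope between $(1-\delta)Q$ and $Q$, with at most $C(\rho)n^3\log n$ facets, on which $\alpha(p)\le2^{-n}$ with probability at least $1-\rho$. On the same polytope, each $f$ satisfying (9) with $L/\gamma\le\Gamma$ has $\bar\varepsilon(p,f)\le2^{-n}/\gamma$ with probability at least $1-\rho$. This includes $f=\frac12\|x\|_2^2$.

(b) For each $n\ge2$ and $m\ge m_0(n,\rho)$ there is a polytope between $(1-\delta)Q$ and $Q$, with at most $m$ facets, on which $\alpha(p)\le C(n,\rho)m^{-k}$ with probability at least $1-\rho$.

**Proof.** Put

$$t=\frac\rho{4n},\qquad B=\sqrt{2\log(8n/\rho)},\qquad\kappa=\lceil B/t\rceil.$$

Each of the events $|p_l|<t$ and $|p_l|>B$ has probability at most $\rho/(4n)$. Hence $p/t\in D_\kappa$ with probability at least $1-\rho/2$. Conditionally on this event $p/t$ is admissible, because the density of $|p_l|/t$ is decreasing on $[1,\kappa]$ and at most $2t$. Both $\alpha$ and $\bar\varepsilon$ are positively homogeneous in $p$.

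For (a) take $\lambda=\lceil12/\rho\rceil$, $s=\lceil\log_2(4/\rho)\rceil$ and $S=S(\kappa,\lambda,\delta')$, where $\delta'=\delta/(20\kappa^2\lambda^s\Gamma)$. Theorems 1 and 4 give

$$\alpha(p)\le t\lambda^{-k},\qquad\bar\varepsilon(p,f)\le2(B+1)\lambda^{s-k}/\gamma$$

with the stated probabilities. Since $\lambda^k\ge3^{n-1}$, the required bounds follow for large $n$. The number of facets is $O(\kappa^2\lambda n)=O(n^3\log n)$.

For (b) apply Theorem 1 with the largest $\lambda$ such that $(8\kappa^2\lambda+6)n\le m$. $\square$

A linear number of facets suffices for the growth constant if the cube is stretched moderately.

**Example 3.** With $\rho$ and $B$ as above, let $\beta=12B/\rho$ and $T=I+\beta ee^T/\sqrt n$. The polytope $T\,S(2,5,\frac12)$ has at most $166n$ facets. It lies between concentric Euclidean balls of radii $\frac12$ and $O(n\sqrt{\log n})$.

The cost $p$ on this polytope corresponds to the cost $Tp=p+\beta\xi e$ on $S(2,5,\frac12)$, where $\xi=ep/\sqrt n$ is standard Gaussian. With probability at least $1-\rho$ we have $\|p\|\le B$ and $\rho/4\le|\xi|\le B$. In that case $Tp\in tD_2$ with $t=2\beta|\xi|/3=O(\log n)$.

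Since $T^{-1}=I-\theta ee^T/n$ with $0<\theta<1$, the function $f(x)=(T^{-1}x)_2$ has Lipschitz constant at most 2. Theorem 1 and (3) give $\alpha(p)\le t5^{-k}$, which is at most $2^{-n}$ for large $n$.

Our last result concerns the *random shadow* of $S$, which is its image under $x\mapsto(px,qx)$ for independent standard Gaussian $p$ and $q$. Kelner and Spielman [10] bounded the expected number of its vertices by a polynomial when $S$ is well rounded and its right-hand sides are randomly perturbed. Roundness alone is not enough.

**Corollary 3.** Take $\rho=\frac12$. For large $n$, the random shadows of the polytopes in Corollary 2(a) and Example 3 have at least $2^n/5$ vertices in expectation. For fixed $n$, those in Corollary 2(b) have $\Theta(m^{\lfloor n/2\rfloor})$ vertices in expectation.

**Proof.** Let $Z$ be the number of vertices of the shadow, and suppose that $\alpha(p)\le a$ with probability at least $\frac12$. Almost surely (1) has a unique solution $\bar x$. When $\alpha(p)\le a$, some $x\in S$ satisfies $p(x-\bar x)<2a\|x-\bar x\|_2$. Given $p$, the event $q(x-\bar x)\le-\|x-\bar x\|_2$ has probability greater than $\frac17$. So with probability at least $\frac1{14}$ the point $\bar x$ does not minimize $(p+2aq)x$.

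As $\theta$ goes once around the circle, the vertex minimizing $(p\cos\theta+q\sin\theta)x$ changes $Z$ times. By rotational invariance, the expected number of changes in $[0,\arctan2a]$ is at most $a\,\mathrm EZ/\pi$. Hence $\mathrm EZ\ge\pi/(14a)\ge1/(5a)$. The upper bound for fixed $n$ follows from [13]. $\square$

Throughout, only the cost has been varied. Our upper bounds do not address random perturbation of the constraints. We also leave open whether $O(n)$ facets suffice in Corollary 2(a).

## Appendix

**Proof of Lemma 1.** We construct $x^J$ by choosing $y_i,z_i$ for $i=k,k-1,\dots,1$. Assume that $0\le\lambda z_{i+1}<\delta_i$, which is true for $i=k$. Put

$$b(j)=j(2N-j)\delta_i-\lambda\chi_jz_{i+1}\qquad(0\le j\le N).$$

For $0\le j<N$ we have

$$(2N-2j-2)\delta_i<b(j+1)-b(j)<(2N-2j)\delta_i.$$

The increments of $b$ are thus positive and strictly decreasing. Define

$$z_i=b(j_i+1)-b(j_i),\qquad My_i=b(j_i)-j_iz_i.$$

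Then $My_i+jz_i\ge b(j)$ for $0\le j\le N$, with equality exactly at $j_i$ and $j_i+1$. These are the conditions (4) for the index $i$. The case $j=0$ gives $y_i\ge0$. Moreover,

$$My_i\le N^2\delta_i\le\delta,\qquad0<z_i<2N\delta_i\le\delta.$$

For $i>1$ it follows that $\lambda z_i<2N\lambda\delta_i=\delta_{i-1}$, so the induction continues.

Set $x^J_{2i-1}=y_i-1$ and $x^J_{2i}=z_i-1$, and set $x^J_n=-1$ if $n$ is odd. Then $x^J\in S$ and $\|x^J+e\|\le\delta$.

(a) All components of $x^J$ are negative, so the conditions (4) are linear near $x^J$. The active constraints are the two with $j\in\{j_i,j_i+1\}$ for each $i$, together with $x_n\ge-1$ if $n$ is odd. The point $x^J$ minimizes $qx$ exactly when $q$ is a nonnegative combination of their $n$ gradients.

In the $i$th pair, give the odd constraint the multiplier $v_i$ and the even constraint the multiplier $w_i-v_i$. With $v_0=0$, comparison of coefficients gives

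$$q_{2i-1}=Mw_i,\qquad q_{2i}=r_iw_i+\sigma_iv_i+\lambda v_{i-1}.$$

If $n$ is odd, the last multiplier is $q_n$. This system has the unique solution (5). Hence the active gradients are independent, $x^J$ is a vertex, and the stated criterion holds. If all multipliers are positive, every minimizer satisfies all $n$ active constraints as equations, and so equals $x^J$.

(b) Suppose that the inequalities of (a) hold for the indices before $i$. Since $N/M<2\kappa$, for $i>1$ we have

$$0\le\lambda v_{i-1}(q)\le\lambda w_{i-1}(q)=\frac{q_{2i-3}}{2\kappa}<q_{2i}.$$

Therefore $0<\tau_i\le Mq_{2i}/q_{2i-1}<N$, and this also holds for $i=1$. So $j_i\in\{0,\dots,N-1\}$. The number $\tau_i$ lies between $r_i$ and $r_i+\sigma_i$, whence

$$v_i(q)=\sigma_i(\tau_i-r_i)w_i(q)\in[0,w_i(q)].$$

An endpoint is attained only if $\tau_i$ is an integer.

(c) The hypotheses of (b) define an open set containing $p$. Let $x'$ be a vertex of $S$ that solves (1), and let $q'$ be a cost minimized only at $x'$. Then $x'$ is the only minimizer of $(p+tq')x$ for every $t>0$. Taking $t$ small and using (b), we see that $x'$ is one of the $x^J$. Every solution of (1) is thus a convex combination of points $x^J$, and lies within $\delta$ of $-e$.

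Finally, let $\bar x$ minimize both $px$ and $qx$. For small $t\in(0,1)$, part (b) gives an $x^J$ that minimizes $((1-t)p+tq)x$. Hence

$$(1-t)\,p(x^J-\bar x)+t\,q(x^J-\bar x)\le0.$$

Both terms are nonnegative, so both vanish. Thus $x^J$ minimizes $px$ and $qx$. $\square$
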